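# One Symmetry Beyond Rotation: A Classification of Equivariant Proximal Operators for Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep unfolding methods store their image prior in a proximal operator, which is designed to commute with the symmetries of images. Translations lead to convolutional networks, and rotations have given further gains. Scale, affine and color equivariance have been proposed as the next steps. We determine where these steps lead for regularizers with a finite interaction range and a continuous proximal operator, assuming no convexity, differentiability, growth condition or parametric form. Suppose that the operator commutes with translations, rotations and one further diffeomorphism of the plane. If that map is not a similarity, the operator acts on each point separately. The same holds for an amplitude-preserving zoom. For an energy-preserving zoom, the regularizer must be a first-order integral with at most linear growth in the gradient. If it also ignores brightness offsets, then for gray images the operator is exactly the Rudin–Osher–Fatemi denoiser, and for color equivariant operators the regularizer is a structure tensor total variation. For affine maps, finitely many rotations suffice for a corresponding classification. It also holds for limits of operators on pixel grids whose equivariant errors tend to zero.

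## 1 Introduction

Deep unfolding turns an iterative algorithm for image restoration into a trainable network. The degradation model fixes the data-fidelity steps, while the prior is learned through a module that plays the role of a proximal operator. The main design question is what structure to give this module.

Celledoni et al. [1] supplied a principle: a regularizer that is invariant under a unitary transformation has an equivariant proximal operator. Fu, Xie, Meng and Xu [2] applied it to rotations. They improved unfolding networks on three restoration tasks, and bounded the equivariant error at arbitrary angles in terms of the mesh size $h$ and the number $t$ of orientations. Their first proposal for future work was to continue with scale, affine and color equivariance.

Each added symmetry also shrinks the family of operators from which training can choose. With translations and rotations, that family still contains arbitrary filter banks and penalties. It is therefore important to know how much remains after one more symmetry is imposed.

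We answer this question for local priors, by which we mean regularizers in which distant parts of an image do not interact directly. Our contributions are as follows.

1) We classify the proximal operators of local priors that have one geometric symmetry beyond rotation. A single shear, stretch or nonlinear warp makes the operator pointwise. A single energy-preserving zoom reduces the prior to an integral of the image and its gradient.

2) We characterize the Rudin–Osher–Fatemi (ROF) denoiser [3] by symmetry. Among local priors on gray images that ignore brightness offsets, translations, rotations and one such zoom leave exactly one learnable number, the weight of the total variation (TV). We also solve the color equivariant case.

3) We show that discretization does not avoid these conclusions. At a fixed physical range, uniformly stable grid operators with vanishing equivariant errors can only converge to the classified operators.

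Section 2 reviews earlier work, Section 3 states the results, and Section 4 examines the assumptions. All proofs are in the supplementary material after the conclusion.

## 2 Related Work

### 2.1 Equivariant Proximal Operators

Local learned priors include fields of experts [4] and weakly convex ridge regularizers [5]. Learned proximal networks [6] instead parametrize the operator directly.

After [1], [2], equivariant error bounds were extended to arbitrary-scale super-resolution [7] and to optimal restoration of approximately symmetric data [8]. Savir et al. [9] constructed proximal operators that commute with affine changes of *intensity*, which do not move pixels. Duits et al. [10] obtained a similarity equivariant denoiser by processing a continuous wavelet transform, which involves filters of all sizes.

These works construct equivariant operators or bound their errors. They do not determine which operators a symmetry permits.

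### 2.2 Characterizations by Symmetry

The closest result is due to Sergeant-Perthuis et al. [11]: a Lipschitz operator on scalar $L^p$ fields that commutes with *all* diffeomorphisms is pointwise. They need no locality or variational structure, and they ask about smaller groups. Their proof uses compactly supported deformations, which the affine group does not contain.

Alvarez et al. [12] characterized scale spaces by axioms that include a semigroup law and a comparison principle. Ludwig [13] classified affinely contravariant valuations on Sobolev spaces. We assume none of these structures.

Integral representations of local functionals are known under growth conditions [14]. For smooth functionals, they are known under a regularity condition on the derivative [15]. Our locality condition is a finite-range version of the additivity property in [15].

The scale invariance of planar TV is classical. The main issue is the converse, where the regularizer may be nonsmooth and its order and growth are unknown. To our knowledge, this converse and the collapse under a single warp are both new.

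## 3 Classification of Equivariant Proximal Operators

### 3.1 General Framework

Images with $c$ channels belong to $\mathcal X=L^2(\mathbb R^2;\mathbb R^c)$, with norm $\|\cdot\|$. Let $\mathcal D=C_c^\infty(\mathbb R^2;\mathbb R^c)$. For $R:\mathcal X\to\mathbb R\cup\{+\infty\}$ with $R(0)=0$, put

$$Pf=\operatorname{prox}_R(f)=\arg\min_u\ \tfrac12\|u-f\|^2+R(u).$$

We call $R$ *admissible* if the following conditions hold.

- **(H1)** $R$ is lower semicontinuous, and $P$ is everywhere defined, single-valued and continuous.
- **(H2)** $R$ is finite on $\mathcal D$.
- **(H3)** There is a *range* $\rho<\infty$ such that, for $u,v,w\in\mathcal X$,

$$R(v+u+w)+R(v)=R(v+u)+R(v+w)\quad\text{if }\operatorname{dist}(\operatorname{supp}u,\operatorname{supp}w)>\rho. \tag{1}$$

Any integral of nonnegative penalties on patches of bounded size satisfies (H3). The operator $P$ may still have an unbounded receptive field.

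We call $R$ *offset invariant* if $R(u+v)=R(u)+R(v)$ whenever $u,v\in\mathcal D$ and $v$ is constant on the $\rho$-neighborhood of $\operatorname{supp}u$. Penalties on the responses of zero-mean filters have this property.

A $C^\infty$ diffeomorphism $\Phi$ of the plane acts unitarily by

$$\pi_\Phi u=|\det D\Phi|^{1/2}\,u\circ\Phi .$$

We consider the transformations $T=\gamma\pi_\Phi$ with $\gamma>0$. For a similarity $\Phi(x)=sOx+x_0$, with $O$ orthogonal and $0<s\neq1$, we write

$$Tu=s^\alpha\,u\circ\Phi .$$

The choice $\alpha=0$ preserves amplitudes. The choice $\alpha=1$ preserves the norm, and is the one covered by the principle in [1], [2].

### 3.2 The Design Principle and Its Converse

The following lemma turns equivariance of $P$ into a condition on $R$. Its convexity statement is essentially known [16].

**Lemma 1.** *Assume (H1), and let $P$ commute with translations. Then $J=R+\frac12\|\cdot\|^2$ is convex and nonnegative. If $T$ is $\gamma$ times a unitary operator, then $PT=TP$ if and only if $R\circ T=\gamma^2R$.*

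### 3.3 One Symmetry Beyond Rotation

Let $\Phi$ be a diffeomorphism that is not an isometry. We work with a rotation group $S$ in either of two settings.

- **All rotations.** $S=SO(2)$, and $\Phi$ is arbitrary.
- **Finitely many rotations.** $S=C_t$ is generated by the rotation through $2\pi/t$, with $t\ge3$, and $\Phi$ is affine. When $t=4$, we exclude non-similarities whose linear part preserves a pair of perpendicular lines.

**Theorem 1.** *Let $R$ be admissible. Suppose that $P$ commutes with translations, with the rotations in $S$, and with the single transformation $T=\gamma\pi_\Phi$.*

*(a) If $\Phi$ is not a similarity, or is a similarity with $0\le\alpha<1$, then $P$ is pointwise. That is, for some $\sigma:\mathbb R^c\to\mathbb R^c$,*

$$(Pf)(x)=\sigma(f(x))\quad\text{for all } f\in\mathcal X \text{ and almost every } x.$$

*(b) If $\Phi$ is a similarity and $\alpha=1$, then*

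$$R(u)=\int F(u,\nabla u)\,dx\qquad(u\in\mathcal D), \tag{2}$$

*and these values determine $R$ on $\mathcal X$. The integrand $F(a,p)$ is continuous, is Lipschitz in $p\in\mathbb R^{c\times2}$ uniformly in $a$, and satisfies $F(sa,s^2pO)=s^2F(a,p)$.*

For a nonnegative, convex, positively 1-homogeneous $F(p)$, define

$$\mathrm{TV}_F(u)=\sup\Big\{-\int u\cdot\operatorname{div}z\ :\ z\in C_c^\infty,\ z(x)\in\partial F(0)\Big\}.$$

This equals $\int F(\nabla u)$ on $\mathcal D$. We write $\mathrm{TV}$ for the case $F(p)=|p|$, and $\mathrm{ROF}_\lambda=\operatorname{prox}_{\lambda\mathrm{TV}}$.

**Corollary 1.** *Suppose also that $R$ is offset invariant. In case (a), $P$ is the identity. In case (b), the following hold.*

*(i) If $c=1$ and $S=SO(2)$, then $P=\mathrm{ROF}_\lambda$ for some $\lambda\ge0$.*

*(ii) If $c=1$ and $S=C_t$, then $R=\mathrm{TV}_F$ with $F$ invariant under $C_t$. For some $\lambda\ge0$,*

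$$\|Pf-\mathrm{ROF}_\lambda f\|\le\tfrac12\sqrt{\sec(\pi/t)-1}\;\|f\|\qquad(f\in\mathcal X). \tag{3}$$

*(iii) Let $c\ge2$ and $S=SO(2)$, and let $P$ commute with the color transformations $u\mapsto Qu$, $Q\in O(c)$. Then $R=\mathrm{TV}_F$, where $F(p)$ is zero or a symmetric norm of the two singular values of $p$.*

Conversely, the regularizers in (i) and (iii) are admissible, offset invariant and invariant under every unitary similarity. Those in (iii) are the structure tensor total variations of [17], without spatial smoothing. Three consequences deserve mention.

(I) An affine equivariant proximal operator of a local prior cannot use neighboring pixels. This holds for every architecture and training method.

(II) Equivariance to one unitary zoom, for example by a factor of two, removes all dependence on derivatives of order above one. In (i), it also implies equivariance to every other zoom and to reflections.

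(III) In (ii), the equivariant error at any angle is at most $\sqrt{\sec(\pi/t)-1}\,\|f\|=O(t^{-1})\|f\|$. This is a counterpart of the $t^{-1}$ term in [2], with a constant independent of the size and smoothness of the image.

The main step in proving (a) is to magnify $J$ at ever finer scales. If its cost per unit area blew up, a suitable normalization would make stripes in infinitely many directions cost nothing. Sums of such stripes contain near-copies of any patch with positive density. Every patch would then cost nothing, which contradicts the normalization.

### 3.4 Theoretical Analysis on the Pixel Grid

On a grid, equivariance is only approximate. Let $h\to0$ through reciprocals of integers. Let $\Pi_h$ average over pixels of side $h$, and put $\mathcal X_h=\Pi_h\mathcal X$. We keep the physical range fixed, as [2] does for filters when interpreting its error bound.

**Theorem 2.** *Let $S$ and $T$ be as in Theorem 1. Let $R_h:\mathcal X_h\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and invariant under pixel shifts, with $R_h(0)=0$. Suppose that, for fixed $\rho$ and $\mu>0$:*

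- *$R_h$ satisfies (1) on $\mathcal X_h$;*
- *$R_h+\frac{1-\mu}2\|\cdot\|^2$ is convex;*
- *$\sup_hR_h(\Pi_hu)<\infty$ for each $u\in\mathcal D$.*

*Put $P_h=\operatorname{prox}_{R_h}\circ\,\Pi_h$. Assume that*

$$\|P_hUf-UP_hf\|\to0\qquad(f\in\mathcal X) \tag{4}$$

*for $U=T$ and for each rotation $U$ in $S$. Then every sequence of mesh sizes tending to zero has a subsequence along which $P_hf\to Pf$ for all $f\in\mathcal X$.*

*The limit $P$ is pointwise in case (a). In case (b), it is the proximal operator of a regularizer of the form (2). If the $R_h$ are offset invariant on $\Pi_h\mathcal D$, the conclusions of Corollary 1 hold for $P$.*

For rotations, refining the mesh and adding orientations reduces the equivariant error while the learned filters remain arbitrary [2]. Theorem 2 rules out the same behavior for zooms and shears in this class. For an offset invariant prior with vanishing rotation errors at all angles, a vanishing shear error forces $P_hf\to f$.

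## 4 Examples

We take $c=1$ throughout this section.

### 4.1 Rotation Alone

Let $k$ be any bounded, compactly supported filter bank, with rotated copies $k_\theta$. Let $\psi\ge0$ be finite and convex, with $\psi(0)=0$. Then

$$R(u)=\int_0^{2\pi}\!\!\int\psi(k_\theta*u)\,dx\,d\theta$$

is admissible and rotation invariant. It is offset invariant if the filters have zero mean. The collapse in Corollary 1 is therefore caused by the one additional symmetry.

### 4.2 Role of the Assumptions

Each invariance below follows by a change of variables.

**Finite range.** For $0\ne k\in\mathcal X$, let $R(u)=\sup_\Phi|\langle\pi_\Phi u,k\rangle|$, with the supremum over invertible affine maps. This regularizer is convex, continuous and affine invariant. It violates (H3), since $n$ disjoint translates of an image cost only $O(\sqrt n)$.

**Convexity of $J$.** On $\mathcal D$, the functional $\int|\det\nabla^2u|^{1/3}$, which occurs in [18], satisfies (1) and is invariant under all unitary affine maps. Locality and symmetry alone are thus insufficient. The convexity supplied by (H1) is essential.

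**Offsets and amplitudes.** The integrand $(a^4+|p|^2)^{1/2}$ gives an example of case (b) that is not offset invariant. For $\alpha>1$, the regularizer $\int|\nabla u|^{2\alpha/(\alpha+1)}$ has an equivariant proximal operator. Hence $\alpha=1$ is the smallest nonnegative exponent that permits spatial coupling.

**Four rotations.** The regularizer $\|\partial_1\partial_2u\|^2$ is invariant under $C_4$ and $\operatorname{diag}(s,1/s)$. This is why $t=4$ needs an exclusion.

**Nonlinear warps.** The regularizer $\sum_{i=1}^2\|u(\cdot+e_i)-u\|^2$ is invariant under $C_4$ and $\Phi(x)=(x_1+\sin2\pi x_2,x_2)$. So the statement for finitely many rotations does not extend to all warps.

## 5 Conclusion

We have determined the effect of adding one geometric symmetry to a rotation equivariant proximal operator of a local prior. A non-similarity or an amplitude-preserving zoom makes the operator pointwise. A unitary zoom leaves only first-order priors, and leaves only TV for gray images under offset invariance.

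The results concern exact proximal operators, and a freely trained module need not be one. They indicate that richer scale or affine equivariant proximal operators should be sought among priors with interactions of unbounded range. Classifying those priors, and finding a convergence rate in Theorem 2, remain open.

## Supplementary Material

We write $B_r$ for the closed disc of radius $r$ about $0$, and $\mathcal D(B_r)$ for the test functions supported in it. Put

$$w_x=w(x+\cdot),\qquad |w|_m=\max_{|\beta|\le m}\sup|\partial^\beta w|,\qquad [w]_m=\max_{1\le|\beta|\le m}\sup|\partial^\beta w|.$$

For $L\ge1$, the cutoff $\theta_L$ equals $1$ on $B_L$ and is supported in $B_{L+1}$. Its derivatives are bounded uniformly in $L$.

### A. Proof of Lemma 1

The convex conjugate $J^*(f)=\langle f,Pf\rangle-J(Pf)$ is finite, and $Pf\in\partial J^*(f)$. If $u\in\partial J^*(f)$, monotonicity gives $\langle P(f+\varepsilon g)-u,g\rangle\ge0$ for all $g$ and $\varepsilon>0$. By continuity, $u=Pf$. Hence every point where $J^{**}$ has a subgradient is of the form $Pf$, and $J=J^{**}$ there.

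For $u\in\operatorname{dom}J^{**}$, the points $u_n=\operatorname{prox}_{J^{**}/n}(u)$ are of this kind. They converge to $u$ and satisfy $J^{**}(u_n)\le J^{**}(u)$. Lower semicontinuity gives $J(u)\le J^{**}(u)$, so $J=J^{**}$ is convex.

The image $P0$ is translation invariant and square integrable, so it is zero. Therefore $J\ge0$, $J^*(0)=0$, and $J^*(f)=\int_0^1\langle P(\tau f),f\rangle\,d\tau$. If $PT=TP$, this gives $J^*\circ T=\gamma^2J^*$. Conjugation yields $J\circ T=\gamma^2J$, and hence $R\circ T=\gamma^2R$. The converse follows by substitution in the minimization problem. ∎

### B. Energies on Smooth Images

Call $K:\mathcal D\to[0,\infty)$ *$(m,\delta)$-bounded* if $K(w)\le1$ whenever $w$ is supported in a unit disc and $|w|_m\le\delta$. An *energy* is a convex, translation invariant $K$ with $K(0)=0$ that satisfies (1) on $\mathcal D$ and is $(m,\delta)$-bounded for some $m\ge1$ and $\delta>0$.

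**Automatic boundedness.** Consider nonnegative, convex, lower semicontinuous, $\mathbb Z^2$-invariant functionals $K_n$, with $K_n(0)=0$ and $\sup_nK_n$ finite on $\mathcal D$. The set

$$\{w\in\mathcal D(B_2):\sup_nK_n(\pm w)\le1\}$$

is closed, convex, symmetric and absorbing in a Fréchet space. By Baire's theorem it is a neighborhood of zero. So the $K_n$ are $(m,\delta)$-bounded with common constants. In particular, $J|_{\mathcal D}$ is an energy in the setting of Theorem 1.

A partition of unity and convexity give $C_\ell=C(\ell,m,\delta)$ such that

$$K(w)\le C_\ell|w|_m\quad\text{if $w$ is supported in a disc of radius $\ell$ and }C_\ell|w|_m\le1. \tag{5}$$

A convex function bounded on a ball is Lipschitz on the concentric half ball. Since $K(v+w)\le\frac12K(2v)+\frac12K(2w)$, energies are continuous on each $\mathcal D(B_\ell)$, and families as above are equicontinuous.

**An energy density.** For smooth $v$ and $w\in\mathcal D$, put

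$$\Delta K(v;w)=K(\theta v+w)-K(\theta v),$$

where $\theta$ is any cutoff equal to $1$ within distance $\rho+1$ of $\operatorname{supp}w$. By (1), the choice of $\theta$ does not matter.

Choose a smooth $\chi$ supported in $B_1$ with $\sum_{k\in\mathbb Z^2}\chi(\cdot-k)=1$. Let $\chi_<$ be the sum over the lexicographically negative $k$. With $r=\rho+3$, define

$$\Psi(v,w)=\Delta K(v+\chi_<w;\chi w).$$

We may compute this with the fixed cutoff $\theta_{r-1}$. Thus $\Psi$ depends continuously on the restrictions of $v,w$ to $B_r$. Adding the pieces $\chi(\cdot-k)w$ in order gives, for $v,w\in\mathcal D$,

$$K(v+w)-K(v)=\sum_{k\in\mathbb Z^2}\Psi(v_k,w_k)=\int\Psi(v_x,w_x)\,dx. \tag{6}$$

The first equality needs only $\mathbb Z^2$-invariance. The second follows by averaging over translations.

For constants $b\in\mathbb R^c$, define the *bulk density* $W(b)=\Psi(0,b)$. The restrictions to $B_r$ of all translates of the $\theta_L$ form a precompact family, so $\Psi$ is bounded on fixed multiples of them. Hence (6) gives

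$$K(b\theta_L)=\pi L^2W(b)+O(L),\qquad \Psi(b,b')=W(b+b')-W(b). \tag{7}$$

The first formula also holds for cutoffs with any fixed transition width. It shows that $W$ is convex and nonnegative, with $W(0)=0$.

**Lemma 2.** *Suppose that $W(b)\le\Lambda$ for $|b|\le2b_0$. There are $\eta,C>0$, depending only on $c,m,\delta,\rho,b_0,\Lambda$, with the following properties.*

*(i) For $|b|\le b_0$, $\Psi$ is $C$-Lipschitz in the $C^m(B_r)$ norm on the $\eta$-neighborhood of $(b,0)$.*

*(ii) If $u\in\mathcal D$, $\sup|u|\le b_0$ and $[u]_m\le\eta$, then*

$$\Big|K(u)-\int W(u)\Big|\le C\,[u]_m\,\operatorname{area}(\operatorname{supp}u+B_1). \tag{8}$$

*Proof.* Let $w\in\mathcal D(B_r)$ and $\ell=2r+\rho+2$. Add to $b\theta_L$ a translate of $w$ at each point of $\ell\mathbb Z^2\cap B_{L-\ell}$. There are $n_L=\pi L^2/\ell^2+O(L)$ such points. Locality and convexity give

$$K(b\theta_L)+n_L\Delta K(b;w)\le\tfrac12K(2b\theta_L)+\tfrac12n_LK(2w).$$

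Letting $L\to\infty$, we obtain

$$\Delta K(b;w)\le\tfrac12\ell^2\Lambda+\tfrac12K(2w).$$

Also $\Delta K(b;w)\ge-\Delta K(b;-w)$. By (5), the convex function $\Delta K(b;\cdot)$ is bounded, and hence Lipschitz, on a ball in $\mathcal D(B_r)$, with uniform constants. Statement (i) follows from

$$\Psi(v,w)=\Delta K(b;z+\chi w)-\Delta K(b;z),\qquad z=\theta_{r-1}(v-b+\chi_<w).$$

For (ii), fix an integer $n\ge4b_0/\eta$. By (6),

$$K(u)=\sum_{i=0}^{n-1}\int\Psi(iu_x/n,\,u_x/n)\,dx.$$

When $[u]_m$ is small enough, (i) lets us replace $u_x$ by the constant $u(x)$, with error at most $C[u]_m$. The error vanishes outside $\operatorname{supp}u+B_1$. By (7), the resulting sum telescopes to $W(u(x))$. Decreasing $\eta$ finishes the proof. ∎

### C. From Smooth Images to All Images

For $K$ defined on $\mathcal D$, put

$$\overline K(u)=\inf\{\liminf K(w_i):w_i\in\mathcal D,\ w_i\to u\text{ in }\mathcal X\}.$$

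Let $\Pi_n$ denote either the identity for all $n$, or $\Pi_{h_n}$ with $h_n\to0$.

**Lemma 3.** *Let $J_n:\Pi_n\mathcal X\to[0,\infty]$ be convex and lower semicontinuous, with $J_n(0)=0$. Suppose that they satisfy (1) with a common range and are invariant under the translations preserving $\Pi_n\mathcal X$. Assume that $K_n=J_n\circ\Pi_n$ converges pointwise on $\mathcal D$ to a finite $K$.*

*Then $\overline K=K$ on $\mathcal D$. If $u_n\in\Pi_n\mathcal X$ converges weakly to $u$, then*

$$\liminf J_n(u_n)\ge\overline K(u). \tag{9}$$

*In particular, a single functional $J$ on $\mathcal X$ with these properties equals $\overline{J|_{\mathcal D}}$.*

*Proof.* The $K_n$ have a common range $\rho$ and common constants $m,\delta$. Pass to a subsequence on which $J_n(u_n)$ converges to its lower limit $l$, which we may assume finite.

Let $\kappa\ge0$ be a compactly supported mollifier, and put $v^n=\kappa*u_n$. The projection of any translate of $u_n$ is a convex combination of allowed translates of $u_n$. Jensen's inequality therefore gives $K_n(v^n)\le J_n(u_n)$. The $v^n$ are bounded in $H^{m+2}$ and converge locally smoothly to $v=\kappa*u$.

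We now cut $v^n$ along an annulus. Put $z=(\theta_{L+\rho+2}-\theta_L)v^n$. Then $v^n-z$ is the sum of $\theta_Lv^n$ and a function supported more than $\rho$ away from it. By (1), nonnegativity and (6),

$$K_n(\theta_Lv^n)\le K_n(v^n-z)=K_n(v^n)+\sum_k\Psi_n(v^n_k,-z_k).$$

There are $O(L)$ nonzero terms. Let $A_L=\{x:||x|-L|\le3r\}$. By (5), Sobolev embedding and Cauchy–Schwarz, the sum is at most

$$CL^{1/2}\|v^n\|_{H^{m+2}(A_L)},$$

provided that this quantity is small.

The sums $\sum_{L\in\mathbb N}\|v^n\|^2_{H^{m+2}(A_L)}$ are uniformly bounded, whereas $\sum1/L$ diverges. Given $L_0$ and a small $\varepsilon$, there is therefore an $L_1$ such that, for each $n$, some integer $L\in[L_0,L_1]$ makes the error at most $\varepsilon$. One value of $L$ occurs infinitely often. For that value, equicontinuity gives $K(\theta_Lv)\le l+\varepsilon$.

Let $L_0\to\infty$ and $\varepsilon\to0$, and then shrink $\kappa$. This proves (9). If $u\in\mathcal D$, then $\theta_Lv=v$ for large $L$, and continuity of $K$ gives $K(u)\le l$.

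Finally, let $w_i\to u$ in $\mathcal X$, with $w_i,u\in\mathcal D$. Choose increasing $n_i$ with $|K_{n_i}(w_i)-K(w_i)|\le1/i$. Applying the last inequality to $\Pi_{n_i}w_i$ gives $K(u)\le\liminf K(w_i)$. Thus $\overline K=K$ on $\mathcal D$. For a single $J$, (9) gives $J\ge\overline{J|_{\mathcal D}}$, and lower semicontinuity gives the reverse inequality. ∎

### D. Warps That Are Not Similarities

In Sections D and E, $K$ is an $S$-invariant energy with $K\circ T=\gamma^2K$. When $S=SO(2)$, we set $t=3$ wherever a finite rotation group is needed.

**Proposition 1.** *If $\Phi$ is not a similarity, then $K(u)=\int W(u)$ on $\mathcal D$.*

The proof uses a blow-up argument in the spirit of [19], a local reproducing formula of the type in [20], and the density of ridge functions [21]. We prove the versions needed.

**Step 1: Infinitely many contracting directions.** Let $\mathcal G$ be the group of diffeomorphisms $g$ with $K\circ\pi_g=K$. It contains the translations and $S$, and it is normalized by $\Phi$. Define the group

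$$\Gamma=\{Dg(0):g\in\mathcal G,\ g(0)=0,\ \det Dg(0)=1\}.$$

An everywhere conformal diffeomorphism of the plane is a similarity, because injective entire functions are affine. So some $A=D\Phi(x_0)$ has singular values with ratio $q>1$.

Let $\omega$ be the rotation through $2\pi/t$. Conjugating the corresponding rotation about $\Phi(x_0)$ by $\Phi$, and translating, shows that $\omega'=A^{-1}\omega A\in\Gamma$. Put $M=\omega\omega'\omega^{-1}\omega'^{-1}$. Computing with the singular value decomposition of $A$ gives

$$\operatorname{tr}M=2-\det(\omega\omega'-\omega'\omega)=2+(q-q^{-1})^2\sin^4(2\pi/t)>2.$$

Thus $M$ is hyperbolic, meaning that it has one contracting and one expanding real eigenvalue. If $\Phi$ is affine, the linear map $M$ itself belongs to $\mathcal G$.

Let $\mathcal L$ be the set of eigenlines of the transposes of hyperbolic elements of $\Gamma$. It is invariant under the transpose of any matrix normalizing $\Gamma$. If it contains a line other than the two eigenlines of $M^{\mathsf T}$, the orbit of that line under $M^{\mathsf T}$ is infinite.

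Otherwise, $\omega^{\mathsf T}$ exchanges the two eigenlines. Then $t=4$ and the lines are perpendicular. In this setting $\Phi$ is affine, so $A$ normalizes $\Gamma$. Hence $A^{\mathsf T}$, and therefore $A$, preserves the pair. This case was excluded, so $\mathcal L$ is infinite.

**Step 2: The range is zero.** Put

$$I(u,w;v)=K(v+u+w)-K(v+u)-K(v+w)+K(v).$$

Let $\Sigma$ consist of the pairs $(x,y)$ such that, for all neighborhoods of $x$ and $y$, some $u,w$ supported in them and some $v\in\mathcal D$ give $I(u,w;v)\ne0$. This set is closed and is invariant under $\mathcal G$ and $\Phi^{\pm1}$. Its pairs satisfy $|x-y|\le\rho$. We claim that they satisfy $x=y$.

If $\Phi$ is affine, the claim holds because $\{M^n(x-y):n\in\mathbb Z\}$ is unbounded for $x\ne y$.

If $S=SO(2)$, suppose that the largest distance in $\Sigma$ is $d>0$. Then every pair at distance $d$ belongs to $\Sigma$. So $\Phi$ maps the boundary of $x+B_d$ into $\Phi(x)+B_d$. A compact set lies in the convex hull of its boundary, so $\Phi$ maps the whole disc there. The same holds for $\Phi^{-1}$, and hence $\Phi(x+B_d)=\Phi(x)+B_d$. Thus $\Phi$ preserves the distance $d$. By the Beckman–Quarles theorem [22], a self-map of the plane that preserves one positive distance is an isometry. This contradiction proves the claim.

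We have $I(u+u',w;v)=I(u,w;v)+I(u',w;v+u)$, and the analogous identity in $w$. Fine partitions of unity now show that (1) holds on $\mathcal D$ for all disjoint supports.

**Step 3: One bump controls all small images.** For $j\ge0$, let

$$K_j(u)=4^jK(u(2^j\cdot)).$$

These energies have zero range. By (7), they all have bulk density $W$.

Suppose that $K$ is $(m_0,\delta_0)$-bounded, and set $m=m_0+4$. Fix a smooth scalar $\varphi$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,m-1$. Define

$$a_j=\min\{a\ge1:K_j(b\varphi)\le1\text{ for all }|b|\le1/a\}.$$

By (5), $a_j\le C2^{(m_0+2)j}$. We claim that, for a constant $C$ independent of $j$,

$$K_j\text{ is }\big(m,(C\beta_j)^{-1}\big)\text{-bounded},\qquad \beta_j=\sum_{i\ge0}2^{-im}a_{j+i}. \tag{10}$$

Put $\varphi^i=4^i\varphi(2^i\cdot)$. Let $g\in\mathcal D(B_2)$ satisfy $\sup|g|\le1/(9a_{j+i})$. The convolution $\varphi^i*g$ is the average, over $y\in[0,3\cdot2^{-i})^2$, of

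$$\sum_{z\in y+3\cdot2^{-i}\mathbb Z^2}9g(z)\,\varphi(2^i(\cdot-z)).$$

This sum has at most $6\cdot4^i$ nonzero terms. Their supports are disjoint, and each has $K_j$-value at most $4^{-i}$. Zero range and Jensen's inequality give $K_j(\varphi^i*g)\le6$.

For $w\in\mathcal D(B_1)$, set $g^0=\varphi^1*w$ and $g^i=(\varphi^{i+1}-\varphi^{i-1})*w$ for $i\ge1$. Taylor's formula gives $\sup|g^i|\le C2^{-im}|w|_m$. Moreover,

$$\sum_{i=0}^n\varphi^i*g^i=\varphi^n*\varphi^{n+1}*w\longrightarrow w\quad\text{in }\mathcal D(B_3).$$

Put $\lambda_i=9a_{j+i}\sup|g^i|$. Convexity gives $K_j(w)\le6\sum\lambda_i$ whenever $\sum\lambda_i\le1$. This proves (10).

**Step 4: Normalization.** Suppose, for a contradiction, that $(a_j)$ is unbounded. Given $j_0$, choose $j\ge j_0$ maximizing $2^{-(m-1)j}a_j$, a sequence that tends to zero. Then $a_j\ge a_{j_0}$ and $\beta_j\le2a_j$. We obtain $j_n\to\infty$ with $a_{j_n}\to\infty$ such that the energies

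$$H_n(u)=K_{j_n}(u/a_{j_n})$$

are $(m,\delta)$-bounded with a common $\delta$. Their bulk densities are at most $W/a_{j_n}$. Put $H=\limsup H_n$, a convex functional with values in $[0,\infty]$.

Let $M=Dg(0)\in\Gamma$ and $g_n(x)=2^{j_n}g(2^{-j_n}x)$. Then $H_n\circ\pi_{g_n}=H_n$. Also $\pi_{g_n}u\to u\circ M$ smoothly, with supports in a fixed disc. Convexity gives

$$H_n(u\circ M)\le\tfrac12H_n(2u)+\tfrac12H_n\big(2(u\circ M-\pi_{g_n}u)\big).$$

By (5), it follows that

$$H(u\circ M)\le\tfrac12H(2u)\qquad(M\in\Gamma,\ u\in\mathcal D). \tag{11}$$

**Step 5: Stripes cost nothing.** Let $\mathcal V$ be the span of the stripes $b\cos(\xi\cdot x+\vartheta)$ with $\xi$ on a line of $\mathcal L$. Put $\zeta_L=\theta_1(\cdot/L)$. We claim that

$$H(\zeta_LV)=o(L^2)\qquad(V\in\mathcal V). \tag{12}$$

By convexity, it suffices to treat one stripe of arbitrary amplitude. Choose $M\in\Gamma$ with $M^{\mathsf T}\xi=\tau\xi$ and $|\tau|<1$. For fixed $k$, let $u=2(\zeta_LV)\circ M^k$. As $L\to\infty$,

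$$[u]_m\le C|\tau|^k+o(1),\qquad \operatorname{area}(\operatorname{supp}u+B_1)\le(4\pi+o(1))L^2.$$

The constant $C$ and a bound on $\sup|u|$ can be chosen independently of $k$ and $L$. For large $k$ and then large $L$, (8) applies to every $H_n$ with uniform constants. The bulk term tends to zero as $n\to\infty$. Applying (11) with $M^{-k}$ gives

$$\limsup_{L\to\infty}L^{-2}H(\zeta_LV)\le C'|\tau|^k.$$

Letting $k\to\infty$ proves (12).

**Step 6: Every patch costs nothing.** The space $\mathcal V$ is dense in $C^\infty(\mathbb R^2;\mathbb R^c)$. Indeed, a compactly supported distribution annihilating it has an entire Fourier transform that vanishes on infinitely many lines through $0$. Every homogeneous Taylor term then vanishes, so the distribution is zero. Density follows from the Hahn–Banach theorem.

Fix $v\in\mathcal D(B_\ell)$ and a small $\eta>0$, and write $\theta=\theta_{\ell+1}$. Choose $V\in\mathcal V$ with $|\theta(v-V)|_m<\eta$. Trigonometric polynomials are almost periodic, jointly with their derivatives up to order $m$. So every sufficiently large disc contains a point $y$ with

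$$|\theta(v-V_y)|_m<\eta.$$

Take a maximal $(2\ell+5)$-separated set $Y$ of such points. For large $L$, the set $Y_L=Y\cap B_{L-\ell-2}$ has at least $c_\eta L^2$ elements, where $c_\eta>0$.

Put $e^y=(\theta(v-V_y))(\cdot-y)$. The image $\zeta_LV+\sum_{y\in Y_L}e^y$ equals $v(\cdot-y)$ on each disc $y+B_{\ell+1}$. It therefore consists of $|Y_L|$ copies of $v$ and a remainder, all with disjoint supports. Zero range, nonnegativity and convexity give

$$|Y_L|\,H_n(v)\le\tfrac12H_n(2\zeta_LV)+\tfrac12\sum_{y\in Y_L}H_n(2e^y)\le\tfrac12H_n(2\zeta_LV)+C_{\ell+2}\,\eta\,|Y_L|.$$

Let $n\to\infty$, then $L\to\infty$, and finally $\eta\to0$. By (12), $H_n(v)\to0$ for every $v\in\mathcal D$.

By the definition of $a_{j_n}$, however, for large $n$ there is $|b_n|\le2$ with $H_n(b_n\varphi)>1$. Convexity bounds this value by $\max_{i,\pm}H_n(\pm2c\,e_i\varphi)$, where the $e_i$ are the standard basis vectors of $\mathbb R^c$. That maximum tends to zero, a contradiction. Hence $(a_j)$ is bounded.

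**Step 7: Conclusion.** By (10), the $K_j$ are $(m,\delta)$-bounded with a common $\delta$. So (8) applies to them uniformly and gives

$$K(u)=4^{-j}K_j(u(2^{-j}\cdot))=\int W(u)+O(2^{-j}).$$

Letting $j\to\infty$ proves Proposition 1. ∎

### E. Similarities

We first record a standard fact about gradient integrals; see [23].

**Lemma 4.** *Let $N:\mathbb R^{c\times2}\to\mathbb R$ be Lipschitz, with $N(0)=0$. If $w\mapsto\int N(\nabla w)$ is convex on $\mathcal D$, then $N$ is convex along rank-one lines. If this functional vanishes and $N(p\omega)=N(p)$ for $\omega\in C_t$, then $N=0$.*

*Proof.* Adding a test function with gradient $p$ on a large disc shows that $z\mapsto\int[N(p+\nabla z)-N(p)]$ is convex for every $p$. This property survives mollification of $N$. For smooth $N$, take the second variation in the direction $z=k^{-1}\theta_1b\cos(k\xi\cdot x)$, and let $k\to\infty$. This gives $D^2N(p)[b\otimes\xi,b\otimes\xi]\ge0$ and proves the first claim.

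For the second, apply the first to $\pm N$. Then $N$ is affine in each entry, so it is a polynomial. A Lipschitz polynomial vanishing at $0$ is linear. Averaging over $C_t$ gives $N=0$. ∎

For $w$ supported in $(0,1)^2$, define

$$w^{(k)}(x)=k^{-1}\sum_{i\in\{0,\dots,k-1\}^2}w(kx-i).$$

These functions tend uniformly to zero. Their gradients have the same distribution on the unit square as $\nabla w$. The support restriction loses nothing for gradient integrals, since we may translate and replace $w$ by $\ell^{-1}w(\ell\cdot)$.

**Uniqueness of integrands.** Suppose that $F(a,p)$ is continuous, Lipschitz and $C_t$-invariant in $p$, with $F(0,0)=0$. If $\int F(u,\nabla u)=0$ on $\mathcal D$, then $F=0$. Indeed, the images $b\theta_L$ give $F(b,0)=0$. The images $b\theta_2+w^{(k)}$ then give $\int F(b,\nabla w)=0$, and Lemma 4 applies.

**Proposition 2.** *Let $\Phi$ be a similarity. If $0\le\alpha<1$, then $K(u)=\int W(u)$. If $\alpha=1$, then*

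$$K(u)=\int W(u)+\int G(u,\nabla u),$$

*where $G$ is continuous, uniformly Lipschitz and $C_t$-invariant in $p$, and $G(a,0)=0$.*

*Proof.* After translating and possibly inverting $T$, assume that $x_0=0$ and $s<1$. Put $\varepsilon=s^n$. Then

$$T^nu=\varepsilon^\alpha u(\varepsilon O^n\cdot),\qquad K(T^nu)=\varepsilon^{2\alpha-2}K(u).$$

Applying this to $b\theta_L$ gives $W(s^\alpha b)=s^{2\alpha}W(b)$. Applying (8) to $T^nu$ therefore yields

$$\Big|K(u)-\int W(u)\Big|\le C_u\,\varepsilon^{2-2\alpha}\varepsilon^{1+\alpha}\varepsilon^{-2}=C_u\,\varepsilon^{1-\alpha}.$$

This settles the case $0\le\alpha<1$.

Now let $\alpha=1$. With $X=\varepsilon O^nx$, Taylor's formula gives

$$(T^nu)_x(y)=\varepsilon u(X)+\varepsilon^2\nabla u(X)O^ny+O(\varepsilon^3)\quad\text{in }C^m(B_r).$$

Define

$$G_n(a,p)=\frac1t\sum_{\omega\in C_t}\varepsilon^{-2}\Psi\big(0,\ y\mapsto\varepsilon a+\varepsilon^2p\,\omega O^ny\big)-W(a).$$

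Then $G_n(a,0)=0$. By Lemma 2(i), on each compact set $G_n$ is eventually $C$-Lipschitz in $p$, with $C$ independent of that set.

In formula (6) for $K(T^nu)$, only a region of area $O(\varepsilon^{-2})$ contributes. So the Taylor remainder contributes $O(\varepsilon)$. Averaging over the images $u\circ\omega$, we obtain

$$E(u):=K(u)-\int W(u)=\lim_n\int G_n(u,\nabla u),\qquad |E(u)|\le C\int|\nabla u|. \tag{13}$$

It remains to remove possible oscillations of $G_n$ in the variable $a$. Mollify $G_n$ in $a$ with an even mollifier $\kappa_\nu$ of radius $\nu$. For each fixed $\nu$, a subsequence converges locally uniformly to some $G^\nu$. This limit is $C$-Lipschitz and $C_t$-invariant in $p$, and $G^\nu(a,0)=0$.

For a cutoff $\theta$ equal to $1$ near $\operatorname{supp}w$, put $E_w(b)=E(b\theta+w)-E(b\theta)$. By (13), $E_w(b)=\lim_n\int G_n(b+w,\nabla w)$. Dominated convergence gives

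$$(\kappa_\nu*E_w)(b)=\int G^\nu(b+w,\nabla w). \tag{14}$$

Fix $w$ supported in the unit square. The functions $b\mapsto K(b\theta_2+w^{(k)})$ and $b\mapsto\int W(b\theta_2+w^{(k)})$ are convex. By (13), they are locally bounded uniformly in $k$. Hence the $E_{w^{(k)}}$ are locally equi-Lipschitz, and a subsequence converges locally uniformly to a continuous function $e_w$. Passing to the limit in (14) gives

$$\int G^\nu(b,\nabla w)=(\kappa_\nu*e_w)(b).$$

Let $\nu_i\to0$ and $b_i\to b$. The functions $G^{\nu_i}(b_i,\cdot)$ are precompact for locally uniform convergence. Every limit $N$ satisfies $\int N(\nabla w)=e_w(b)$ for all such $w$. By Lemma 4, this limit is unique and depends only on $b$. Call it $G(b,\cdot)$.

Since the sequences were arbitrary, $G$ is continuous and $G^\nu\to G$ locally uniformly. The function $E_w$ is continuous for every $w\in\mathcal D$. Letting $\nu\to0$ in (14) at $b=0$ thus gives $E(w)=\int G(w,\nabla w)$. ∎

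### F. Proofs of the Main Results

**Proof of Theorem 1.** By Lemma 1 and Section B, $K=J|_{\mathcal D}$ is an $S$-invariant energy with $K\circ T=\gamma^2K$. By Lemma 3, $J=\overline K$.

In case (a), Propositions 1 and 2 give $K(u)=\int W(u)$. This integral functional on $\mathcal X$ also satisfies the hypotheses of Lemma 3, so it equals $J$. The optimality condition $f\in\partial J(Pf)$ is equivalent to $f(x)\in\partial W((Pf)(x))$ almost everywhere [24]. Existence and uniqueness for $f=b\mathbf 1_{B_1}$ show that $(\partial W)^{-1}(b)$ is a single point $\sigma(b)$. This proves (a).

In case (b), Proposition 2 gives (2) with $F=W-\frac12|a|^2+G$. The integrands $F(a,p)$ and $s^{-2}F(sa,s^2pO)$ define the same functional. Both are $C_t$-invariant in $p$, so they coincide by uniqueness. ∎

**Proof of Corollary 1.** In case (a), put $f_0=W-\frac12|\cdot|^2$. Offset invariance gives

$$\int[f_0(b+u)-f_0(b)-f_0(u)]=0\qquad(u\in\mathcal D).$$

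Taking $u=a\theta_L$ with $L\to\infty$ shows that $f_0$ is additive, and hence linear. Since $W\ge0$, we get $f_0=0$. Thus $R=0$ and $P$ is the identity.

In case (b), offset invariance and uniqueness give $F(a+b,p)-F(b,0)=F(a,p)$. So $F(\cdot,0)$ is linear, and the scaling law forces it to vanish. Hence $F=F(p)$. Since $K(w^{(k)})\to\int F(\nabla w)$, the regularizer $R$ is convex on $\mathcal D$.

Consequently, $R(\tau w)/\tau$ is nondecreasing for $\tau>0$. At $\tau=s^{2n}$, it equals $\int F(\nabla w\,O^{-n})$. There are sequences $n\to+\infty$ and $n\to-\infty$ along which $O^n$ tends to the identity. Along both, the ratio tends to $R(w)$, so it is constant. By uniqueness, $F$ is positively 1-homogeneous. By Lemma 4, it is rank-one convex. Uniqueness also transfers the rotation and color invariances of $R$ to $F$.

For $c=1$, rank-one convexity is convexity, and averaging over $C_t$ shows that $F\ge0$. If $S=SO(2)$, then $F(p)=\lambda|p|$.

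In (iii), $F(p)=\phi(\sigma_1,\sigma_2)$, where the $\sigma_i$ are the singular values of $p$ and

$$\phi(x,y)=F(x\,e_1\otimes e_1+y\,e_2\otimes e_2).$$

This function is symmetric, and is even and convex in each variable. It is therefore nondecreasing in $|x|$ and $|y|$. For $y>0$, it equals the convex perspective function $y\,\phi(x/y,1)$. It follows that $\phi$ is zero or a symmetric absolute norm. Such a norm of the singular values is a matrix norm, by von Neumann's theorem [25]. So $F$ is convex.

In each of (i)–(iii), $F$ is zero or comparable to $|p|$. In the latter case, $\mathrm{TV}_F(u)$ is the mass of the measure $F(Du)$ when $Du$ is a finite measure, and is infinite otherwise. Identity (1) follows by comparing these measures on the complements of $\operatorname{supp}u$ and $\operatorname{supp}w$, which cover the plane. Thus Lemma 3 applies to $\mathrm{TV}_F+\frac12\|\cdot\|^2$ and gives $R=\mathrm{TV}_F$ on $\mathcal X$.

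To prove (3), let $\lambda=\max_{|p|=1}F(p)$. The convex set $\partial F(0)$ contains a regular $t$-gon of circumradius $\lambda$. Hence

$$R\le R':=\lambda\mathrm{TV}\le\sec(\pi/t)\,R.$$

Put $u=Pf$ and $u'=\mathrm{ROF}_\lambda f$. Adding the two strong convexity inequalities gives

$$\|u-u'\|^2\le R(u')-R(u)+R'(u)-R'(u')\le(\sec(\pi/t)-1)R(u).$$

By homogeneity, $R(u)=\langle f-u,u\rangle\le\frac14\|f\|^2$. This proves (3). ∎

**Proof of Theorem 2.** The functional $J_h=R_h+\frac12\|\cdot\|^2$ is $\mu$-strongly convex. Its unique minimizer is shift invariant and hence zero. Therefore $J_h\ge\frac\mu2\|\cdot\|^2$.

By Section B, the functionals $K_h=J_h\circ\Pi_h$ are equicontinuous on each separable space $\mathcal D(B_\ell)$. A subsequence converges pointwise on $\mathcal D$ to some $K$. Approximating translations by pixel shifts shows that $K$ is translation invariant, so it is an energy.

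The functional $\overline K$ is $\mu$-strongly convex and, by Lemma 3, extends $K$. Put $R=\overline K-\frac12\|\cdot\|^2$ and $P=\operatorname{prox}_R$. Then (H1) holds.

Fix $f$, and let $u_h=P_hf$, a bounded sequence. For $w\in\mathcal D$, strong convexity gives

$$\tfrac\mu2\|u_h-\Pi_hw\|^2\le K_h(w)-\langle f,\Pi_hw\rangle-\big(J_h(u_h)-\langle f,u_h\rangle\big).$$

By weak compactness and (9),

$$\limsup_h\tfrac\mu2\|u_h-w\|^2\le K(w)-\langle f,w\rangle-\big(\overline K(Pf)-\langle f,Pf\rangle\big).$$

Choose $w\to Pf$ with $K(w)\to\overline K(Pf)$. It follows that $u_h\to Pf$.

By (4), $P$ commutes with $S$ and $T$. Lemma 1 transfers these symmetries to $K$, so Propositions 1 and 2 apply. Offset invariance passes to the pointwise limit after enlarging $\rho$. The remaining steps in the proofs of Theorem 1 and Corollary 1 use only (H1), these properties of $K$, and $J=\overline K$. They therefore give the stated conclusions. ∎
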